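\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\ubl}{\underline{\bm{\lambda}}}
\newcommand{\ha}{\widehat{\bm{\alpha}}}
\newcommand{\hw}{\widehat{\bm{w}}}
\newcommand{\hF}{\widehat{\bm{F}}}

\title{Optimal truncated spectrum estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

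\begin{document}
\maketitle

\begin{abstract}
O'Donnell and Wright showed that $n$ copies of a $d$-dimensional quantum state suffice to estimate its $k$ largest eigenvalues with expected error $O(k/n)$ in $\ell_2^2$ distance and $O(kd/n)$ in Hellinger-squared or chi-squared distance. We determine how far these bounds can be improved by arbitrary measurements. Let $N=\min\{d,\sqrt n\}$, assume $k\le N$, and put $\theta=\ln(eN/k)/\ln(eN)$. Up to absolute constant factors, the best worst-case expected error is:
\begin{itemize}
\item $k\theta^2/n$ in $\ell_2^2$ distance and $k\theta/\sqrt n$ in total variation distance, in every dimension;
\item $kd\theta^2/n$ in Hellinger-squared distance, when $n\ge d^2$;
\item $(kd\theta^2+k^2)/n$ in chi-squared divergence, when $n\ge d^2$.
\end{itemize}
In these ranges the empirical Young diagram is therefore optimal whenever $k\le N^{1-\Omega(1)}$, although it was recently shown to be suboptimal for the full spectrum in total variation. Our lower bounds hide $k$ eigenvalues just beyond the edge of a large bulk, by means of a harmonic measure estimate. Our upper bounds use only weak Schur sampling, with no preliminary tomography.
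\end{abstract}

\section{Introduction}

In \emph{truncated spectrum estimation} one is given $n$ copies of a mixed state $\rho\in\mathbb C^{d\times d}$ with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$, and must estimate $\alpha_1,\dots,\alpha_k$. This is the eigenvalue half of principal component analysis. It is the natural task when $\rho$ is a noisy version of a low-rank state.

\begin{definition}
An \emph{estimator} is a measurement of $\rho^{\otimes n}$ with outcome $\ha\in\R_{\ge0}^k$. We consider the four losses
\[
\ell_2^2=\sum_{i\le k}(\ha_i-\alpha_i)^2,\qquad \TV=\frac12\sum_{i\le k}|\ha_i-\alpha_i|,
\]
\[
H^2=\sum_{i\le k}\bigl(\sqrt{\ha_i}-\sqrt{\alpha_i}\bigr)^2,\qquad \chi^2=\sum_{i\le k}\frac{(\ha_i-\alpha_i)^2}{\alpha_i},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. The \emph{minimax risks} $R_{\ell_2^2},R_{\TV},R_{H^2},R_{\chi^2}$ are the infima, over all estimators, of the largest expected loss over all $d$-dimensional states.
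\end{definition}

The standard estimator is the \emph{empirical Young diagram} (EYD) of \cite{ARS88,KW01}. It performs weak Schur sampling, obtains a partition $\bl$ of $n$ from the Schur--Weyl distribution $\SW^n(\alpha)$, and reports $\ubl=\bl/n$. O'Donnell and Wright analyzed it as follows.

\begin{theorem}[{\cite[Theorems 1.5 and 1.7--1.10]{OW17}}; the $\TV$ bound is from \cite{OW16}]\label{thm:OW}
For all $n$, $d$, $k\le d$ and $\alpha$, the EYD estimator satisfies
\[
\E\ell_2^2\le\frac{46k}{n},\qquad \E\TV=O\Bigl(\frac k{\sqrt n}\Bigr),\qquad \E H^2\le\E\chi^2\le\frac{46kd}{n}.
\]
When $k=d$ it satisfies $\E\chi^2\le d^2/n$. Moreover, $\E(\ubl_i-\alpha_i)^2=O(\alpha_id/n)$ for each $i$.
\end{theorem}

For $k=d$ and $n\ge d^2$, the total variation bound can be improved by a factor of $\log d$ and no more \cite{BST26,Wan26a}. One might expect a similar saving of $\log k$ for the top $k$ eigenvalues. We show that there is usually no saving at all.

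\subsection{The minimax rates}

Throughout the paper, $d\ge2$ and
\[
N=\min\{d,\sqrt n\},\qquad 1\le k\le N,\qquad \theta=\frac{\ln(eN/k)}{\ln(eN)}\in(0,1].
\]
The condition $k\le\sqrt n$ describes, up to a constant, the range in which the total variation bound of Theorem~\ref{thm:OW} is nontrivial. We write $\asymp$ for equality up to absolute constant factors.

\begin{theorem}\label{thm:main}
For all $n$, $d$ and $k\le N$,
\[
R_{\ell_2^2}\asymp\frac{k\theta^2}{n},\qquad R_{\TV}\asymp\frac{k\theta}{\sqrt n}.
\]
If in addition $n\ge d^2$, then
\[
R_{H^2}\asymp\frac{kd\,\theta^2}{n},\qquad R_{\chi^2}\asymp\frac{kd\,\theta^2+k^2}{n}.
\]
\end{theorem}

If $k\le N^{1-c}$ then $\theta\ge c$. In that case all four truncated bounds of Theorem~\ref{thm:OW} are optimal among all measurements, up to a factor depending on $c$ (the last two for $n\ge d^2$). If instead $k=N^{1-o(1)}$ with $N\to\infty$, the first three can be improved by an unbounded factor.

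The chi-squared risk behaves differently. For $n\ge d^2$, the bound $kd/n$ is optimal both for $k\le d^{1-\Omega(1)}$ and for $k=\Omega(d)$. In between it can be improved, by a factor of order at most $(\log d/\log\log d)^2$, which is attained at $k\approx d/\log^2d$. Our proof of the $k^2/n$ lower bound uses the fact that the loss is measured in expectation.

The lower bound also comes with an explicit constant.

\begin{theorem}\label{thm:constant}
For every $\eps>0$ there is a $K$ such that, whenever $N\ge Kk$,
\[
R_{\ell_2^2}\ge\Bigl(\frac14-\eps\Bigr)\frac kn\left(\frac{\ln(N/k)}{\ln(Nk)}\right)^2.
\]
\end{theorem}

In particular, for no value of $k$ can any estimator replace the constant $46$ in the $\ell_2^2$ bound by one below $1/4$. We do not claim that the constant in Theorem~\ref{thm:constant} is attained.

\subsection{Techniques}

\paragraph{Lower bounds.}
Consider spectra with about $N$ eigenvalues of the form $1/N+\xi/\sqrt n$, where $|\xi|<1$ and most of the $\xi$'s are zero. Up to normalization, these perturbations lie below the analogue of the Baik--Ben Arous--P\'ech\'e threshold \cite{BBP05}. Two random spectra of this kind are indistinguishable if their intensity measures nearly agree on all bounded analytic functions in the unit disc.

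We want one spectrum to have $k$ values of $\xi$ near some $b>0$, and the other to have almost no positive values. The discrepancy is cancelled by many eigenvalues in $[-1,0]$ and very few in $[b,1]$. By duality, this reduces to bounding an analytic function in a disc with two slits. Computing the harmonic measure shows that $b$ can be about $\ln(N/k)/\ln(Nk)$.

\paragraph{Upper bounds.}
We estimate a smoothed count of the eigenvalues above each threshold and then invert the count. The smoothing is done in the variable $\sqrt{a+x}$, for a suitable shift $a\ge0$. In this variable the variance is controlled by the effective dimension $\sum_i\alpha_i/(\alpha_i+a)$, however large $\alpha_1$ or $d$ may be. This lets us avoid projecting away the large eigenvectors first.

\subsection{Earlier work}

For the full spectrum in total variation, Pelecanos, Spilecki, Tang and Wright \cite{PSTW26} first improved on the EYD estimator. Fanizza, O'Donnell and Wadhwa \cite{FOW26} proved a nearly quadratic lower bound. The optimal copy complexity follows from the lower bound of Wang \cite{Wan26a} and the upper bound of Bakshi, Singh and Tan \cite{BST26}. At the other extreme, Wang \cite{Wan26b} settled the estimation of $\alpha_1$ to relative error.

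The total variation statement in Theorem~\ref{thm:main} is thus known for $k=d$, and the case $k=1$ is essentially known as well. For general $k$, applying \cite{Wan26a} in dimension $k$ gives $R_{\TV}=\Omega(k/(\sqrt n\log k))$. To our knowledge, no matching bounds were available between the two extremes.

Several of our tools have close predecessors.
\begin{itemize}
\item Hiding moment-matched eigenvalues in random directions is the strategy of \cite{Wan26a}. Lemma~\ref{lem:spike} is a Poissonized version of the one-direction lemma there.
\item Constructing priors by duality is classical \cite{LNS99,WY16}. Complex analysis was used to solve such a dual problem in \cite{PSW17}.
\item Lemma~\ref{lem:var} is a Poissonized form of the derivative expansion of the variance in \cite{BST26}. That paper also exploits the integrality of the counting function. Both \cite{PSTW26} and \cite{BST26} begin with a tomography step whose cost grows with $d$.
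\item Band-limited kernels are standard in deconvolution \cite{Fan91}.
\item The $k^2/n$ lower bound adapts the one-sided rank testing argument of \cite{OW15}.
\end{itemize}

\subsection{Future work}

We leave open the exact rates for $k>\sqrt n$, the Hellinger and chi-squared rates for $n<d^2$, and the optimal leading constants.

\subsection{Organization}

Section~\ref{sec:prelim} collects facts about the Schur--Weyl distribution. Section~\ref{sec:lower} proves the lower bounds, including Theorem~\ref{thm:constant}. Section~\ref{sec:count} builds the estimator, and Section~\ref{sec:upper} derives the upper bounds from it.

\section{Preliminaries}\label{sec:prelim}

Random variables are set in boldface. The letter $C$ and the $O(\cdot)$ notation denote absolute constants. We write $s_\lambda$ for Schur polynomials, $h_r$ for complete homogeneous symmetric polynomials, and $\dim\lambda$ for the number of standard tableaux of shape $\lambda$; see \cite{Mac95}. The distribution $\SW^n(\alpha)$ gives $\lambda\vdash n$ probability $\dim\lambda\cdot s_\lambda(\alpha)$. It is also the law of the RSK shape of a word with $n$ independent letters drawn from $\alpha$.

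\begin{fact}[see \cite{OW15}]\label{fact:wss}
Any estimator can be replaced by a randomized function of $\bl\sim\SW^n(\alpha)$ without increasing its worst-case expected loss.
\end{fact}

Indeed, the average of $(Q\rho Q^\dagger)^{\otimes n}$ over Haar-random unitaries $Q$ is a mixture, with weights $\SW^n(\alpha)$, of states that do not depend on $\alpha$.

\begin{definition}
For $x\in\R^d_{\ge0}$ with sum $|x|$, let
\[
P_x(\lambda)=e^{-|x|}\,\frac{\dim\lambda}{|\lambda|!}\,s_\lambda(x).
\]
This is the law of weak Schur sampling on $\mathrm{Poisson}(|x|)$ copies of a state with spectrum $x/|x|$.
\end{definition}

\begin{lemma}\label{lem:kernels}
\emph{(i)} For each nonnegative vector $y$, there is a Markov kernel taking $P_x$ to $P_{(x,y)}$ for every $x$.

\emph{(ii)} There is a Markov kernel taking every $P_x$ to a distribution within total variation distance $\Pr[\mathrm{Poisson}(|x|)<n]$ of $\SW^n(x/|x|)$.
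\end{lemma}
\begin{proof}
For (i), move from $\mu$ to $\lambda$ with probability $e^{-|y|}s_{\lambda/\mu}(y)\frac{\dim\lambda/|\lambda|!}{\dim\mu/|\mu|!}$. These probabilities sum to $1$ by the skew Cauchy identity. The branching rule $s_\lambda(x,y)=\sum_\mu s_\mu(x)s_{\lambda/\mu}(y)$ then gives the claim.

For (ii), remove boxes until $n$ remain, moving from $\lambda$ to $\mu$ with probability $\dim\mu/\dim\lambda$. By Pieri's rule, each step takes $\SW^{m}(\alpha)$ to $\SW^{m-1}(\alpha)$.
\end{proof}

The next estimate is implicit in the proof of the truncated chi-squared bound in \cite{OW17}.

\begin{lemma}\label{lem:under}
If $\bl\sim\SW^n(\alpha)$, then $\E\sum_{i\le k}(\alpha_i-\ubl_i)_+^2/\alpha_i\le(k^2+1)/n$.
\end{lemma}
\begin{proof}
We may assume $\alpha_k>0$. Put $A=\alpha_1+\dots+\alpha_k$. Delete the letters larger than $k$ from the random word. This leaves $\bm m\sim\mathrm{Binomial}(n,A)$ letters, whose RSK shape $\bm\mu$ satisfies $\bm\mu_i\le\bl_i$. The full chi-squared bound of Theorem~\ref{thm:OW}, in dimension $k$, gives
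\[
\E\sum_{i\le k}\frac{\bm\mu_i^2}{\alpha_i}\le\frac{\E[\bm m^2+k^2\bm m]}{A}\le n^2A+(k^2+1)n.
\]
Since $\E\sum_i\bm\mu_i=nA$, it follows that $\E\sum_{i\le k}(\bm\mu_i-\alpha_in)^2/\alpha_i\le(k^2+1)n$.
\end{proof}

\section{Hiding $k$ eigenvalues}\label{sec:lower}

\subsection{One eigenvalue in a flat block}

For a finite signed measure $\nu$ on $[-1,1]$, define
\[
\|\nu\|_*^2=\sum_{j\ge0}\Bigl(\int\xi^j\,d\nu(\xi)\Bigr)^2.
\]

\begin{lemma}\label{lem:spike}
Let $c\ge m\ge1$ with $m$ an integer, and let $x(\xi)=(c+\xi\sqrt{cm},\,c,\dots,c)\in\R_{\ge0}^m$ for $|\xi|\le1$. Then
\[
\sum_\lambda\Bigl|\int P_{x(\xi)}(\lambda)\,d\nu(\xi)\Bigr|\le\|\nu\|_*.
\]
\end{lemma}
\begin{proof}
Only partitions with at most $m$ rows occur, and each has positive probability under $P_{x(0)}$. Let $A$ and $B$ be the diagonal matrices of $x(\xi)$ and $x(\xi')$, and let $\bm Q$ be a Haar-random unitary. We use the standard identities
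\[
\E s_\lambda(A\bm QB\bm Q^\dagger)=\frac{s_\lambda(A)s_\lambda(B)}{s_\lambda(I)},\qquad \sum_\lambda\frac{\dim\lambda}{|\lambda|!}s_\lambda(Y)=e^{\tr Y}.
\]
Together they give
\[
\sum_\lambda\frac{P_{x(\xi)}(\lambda)P_{x(\xi')}(\lambda)}{P_{x(0)}(\lambda)}
=e^{mc-\tr A-\tr B}\,\E e^{\tr(A\bm QB\bm Q^\dagger)/c}
=\E e^{m\xi\xi'|\bm Q_{11}|^2}.
\]
As $\E|\bm Q_{11}|^{2j}=j!/(m(m+1)\cdots(m+j-1))$, the right side is $\sum_j\kappa_j(\xi\xi')^j$ with $0\le\kappa_j\le1$. Integrate against $\nu\otimes\nu$ and apply Cauchy--Schwarz.
\end{proof}

\subsection{A signed measure with a gap}

\begin{lemma}\label{lem:gap}
Let $U>V>1$ and $0<\eps<1$. Put
\[
b=\frac{\ln(U/V)}{\ln(UV)},\qquad z_0=(1-\eps)b,\qquad W=V\,(U/V)^{\eps^3/200}.
\]
There are signed measures $\nu_{\rm left}$ on $[-1,0]$ and $\nu_{\rm right}$ on $[b,1]$, of total variation at most $U$ and $V$ respectively, such that $\nu=W\delta_{z_0}-\nu_{\rm left}-\nu_{\rm right}$ satisfies
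\[
\Bigl|\int f\,d\nu\Bigr|\le\max_{|z|=1}|f(z)|\qquad\text{for every real polynomial }f.
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:dual}
W|f(z_0)|\le\max\Bigl\{U\max_{[-1,0]}|f|,\ V\max_{[b,1]}|f|,\ \max_{|z|=1}|f|\Bigr\}.
\end{equation}
Normalize the right side to be $1$. Put $\gamma=\ln V/\ln U$, so that $b=(1-\gamma)/(1+\gamma)$. The map
\[
y(z)=\frac{\sqrt{b(z+1/z)-(1+b^2)}}{1-b}
\]
takes the unit disc with $[-1,0]$ and $[b,1]$ removed conformally onto the right half-plane. The slit $[b,1]$ corresponds to the part $|y|\le1$ of the imaginary axis, the circle to $1\le|y|\le1/\gamma$, and the slit $[-1,0]$ to $|y|\ge1/\gamma$.

Seen from $y_0=y(z_0)>0$, the left slit has harmonic measure $\frac2\pi\arctan(\gamma y_0)$, and the right slit has harmonic measure $1-\frac2\pi\arctan y_0$. The function $\ln|f|$ is subharmonic and bounded above. It is at most $-\ln U$ on the left slit, $-\ln V$ on the right slit, and $0$ on the circle. Hence
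\[
-\ln|f(z_0)|\ge\ln V+\frac{2\ln U}{\pi}\bigl(\arctan(\gamma y_0)-\gamma\arctan y_0\bigr).
\]
Using $1-b\le2\gamma$, we have
\[
y_0^2=\frac{\eps\,(1-(1-\eps)b^2)}{(1-\eps)(1-b)^2}\ge\frac{\eps^2}{4\gamma^2}.
\]
Therefore
\[
\arctan(\gamma y_0)-\gamma\arctan y_0=\int_0^{\gamma y_0}\frac{(1-\gamma^2)t^2\,dt}{(1+t^2)(\gamma^2+t^2)}\ge(1-\gamma)\int_0^{\eps/2}\frac{t^2}{4}\,dt=\frac{(1-\gamma)\eps^3}{96}.
\]
Since $(1-\gamma)\ln U=\ln(U/V)$, this proves \eqref{eq:dual}.

Now embed the real polynomials in the direct sum of the spaces of continuous functions on $[-1,0]$, on $[b,1]$ and on the circle, normed by the right side of \eqref{eq:dual}. By the Hahn--Banach theorem, $f\mapsto Wf(z_0)$ extends to a real-linear functional of norm at most $1$. Its restrictions to the first two summands are represented by the required measures $\nu_{\rm left}$ and $\nu_{\rm right}$. Its restriction to the third is bounded by $\max_{|z|=1}|f|$.
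\end{proof}

\subsection{The two priors}

\begin{proposition}\label{prop:priors}
For every sufficiently small $\eps>0$ there is a $K$ with the following property. Suppose $N\ge Kk$, and put
\[
\Delta=\frac1{\sqrt n}\cdot\frac{\ln(N/k)}{\ln(Nk)}.
\]
Then there are priors $\Pi_0,\Pi_1$ on $d$-dimensional spectra, and numbers $0<a_0<a_1=O(1/N)$ with $a_1-a_0\ge(1-O(\eps))\Delta$, such that:
\begin{enumerate}
\item the two mixtures of $\SW^n(\bm\alpha)$ are within total variation distance $O(\eps)$;
\item under $\Pi_0$, with probability $1-O(\eps)$, we have $\bm\alpha_i\le a_0$ for all $i>\eps k$;
\item under $\Pi_1$, with probability $1-O(\eps)$, we have $\bm\alpha_i\ge a_1$ for all $i\le k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Throughout, $K$ is large in terms of $\eps$, and hence so are $N$ and $n$.

\paragraph{The construction.}
Apply Lemma~\ref{lem:gap} with $U=N/\eps$ and $V=k/\eps$. Then $b=\ln(N/k)/\ln(Nk/\eps^2)\ge(1-\eps)\Delta\sqrt n$. Let $\nu'$ be $\eps^3$ times the image of $\nu$ under $z\mapsto(1-\eps)z$. For a real polynomial $g=\sum_jg_j\xi^j$,
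\[
\Bigl|\int g\,d\nu'\Bigr|\le\eps^3\max_{|\xi|=1-\eps}|g(\xi)|\le\eps^{5/2}\Bigl(\sum_jg_j^2\Bigr)^{1/2}.
\]
Thus $\|\nu'\|_*\le\eps$.

The measure $\nu'$ has total variation at most $3\eps^2N$. It has an atom at $\xi_*=(1-\eps)^2b$ of mass $\eps^2k(N/k)^{\eps^3/200}\ge k/\eps$. Its negative part gives mass at most $\eps^2k$ to $(0,1]$.

Put $r=\lfloor\eps N\rfloor$, $m=\lfloor(1-\eps)N\rfloor$ and $c=(1+4\eps)n/N$. Then $c\ge m$, because $n\ge N^2$. Let $\mu_1$ and $\mu_0$ be $1/r$ times the positive and negative parts of $\nu'$, each completed to a probability measure by adding mass at $0$. The added mass affects only the zeroth moment, so $r\|\mu_1-\mu_0\|_*\le\eps$.

For $h\in\{0,1\}$, draw $\bm\xi_1,\dots,\bm\xi_r$ independently from $\mu_h$. Let $\bm x$ consist of $m-1$ coordinates equal to $c$ and the $r$ coordinates $c+\bm\xi_j\sqrt{cm}$. There are at most $N\le d$ coordinates, and all lie in $[0,2c]$. The prior $\Pi_h$ is the law of $\bm x/|\bm x|$, sorted and padded with zeros. We always have
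\[
(1+\eps)n\le(1-2\eps)Nc\le|\bm x|\le(1+\eps)Nc=(1+O(\eps))n.
\]

\paragraph{Indistinguishability.}
Change the law of the $\bm\xi_j$ from $\mu_0$ to $\mu_1$ one at a time. At step $j$, apply Lemma~\ref{lem:spike} to the $m-1$ constant coordinates together with the $j$th random one. Then restore the other coordinates using Lemma~\ref{lem:kernels}(i). The mixture of $P_{\bm x}$ moves by at most $\|\mu_1-\mu_0\|_*$ at each step, and so by at most $\eps$ in total. Since $|\bm x|\ge(1+\eps)n$, Lemma~\ref{lem:kernels}(ii) gives the first claim.

\paragraph{Separation.}
Under $\mu_0$, Markov's inequality shows that at most $\eps k$ of the $\bm\xi_j$ are positive, except with probability $\eps$. Under $\mu_1$, the number equal to $\xi_*$ is binomial with mean at least $k/\eps$. By Chebyshev's inequality it is at least $k$, except with probability $2\eps$.

It remains to control the normalization. Let $X$ be the mean of $|\bm x|$ under $\mu_0$. The mean under $\mu_1$ differs from $X$ by at most $\eps\sqrt{cm}$, and both variances are at most $rcm$. So, except with probability $\eps$, we have $\bigl||\bm x|-X\bigr|=O(\sqrt{Nn})$. On this event every coordinate satisfies
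\[
\Bigl|\frac{\bm x_i}{|\bm x|}-\frac{\bm x_i}{X}\Bigr|=O\Bigl(\frac1{\sqrt{Nn}}\Bigr)\le\eps\Delta,
\]
because $\Delta\ge1/(2\sqrt n\ln N)$. Take $a_0=c/X+\eps\Delta$ and $a_1=(c+\xi_*\sqrt{cm})/X-\eps\Delta$. Since $\sqrt{cm}/X=(1\pm O(\eps))/\sqrt n$, these numbers have the stated properties.
\end{proof}

\subsection{The lower bounds}

We use the following two-prior inequality. Suppose that the laws of $\bl$ under two priors are $\eta$-close in total variation. Suppose also that, except with probability $\eta$, we have $\bm\alpha_i\le a_0$ under the first and $\bm\alpha_i\ge a_1$ under the second. Then for every increasing $\phi$ and $p\in\{1,2\}$, the average over the two priors satisfies
\begin{equation}\label{eq:lecam}
\E|\phi(\ha_i)-\phi(\bm\alpha_i)|^p\ge\bigl(2^{-p}-\tfrac32\eta\bigr)\bigl(\phi(a_1)-\phi(a_0)\bigr)^p.
\end{equation}
To see this, clip $\phi(\ha_i)$ to $[\phi(a_0),\phi(a_1)]$, rescale it to $\bm T\in[0,1]$, and use $\bm T^p+(1-\bm T)^p\ge2^{1-p}$.

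\begin{proof}[Proof of Theorem~\ref{thm:constant}]
By Fact~\ref{fact:wss} we may assume the estimator depends only on $\bl$. Apply \eqref{eq:lecam} to the priors of Proposition~\ref{prop:priors}, with $\phi(x)=x$ and $p=2$. Summing over $\eps k<i\le k$ gives $R_{\ell_2^2}\ge(\frac14-O(\eps))k\Delta^2$. Now rescale $\eps$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix a small absolute constant $\eps$, and let $K\ge e$ be given by Proposition~\ref{prop:priors}.

First suppose $N\ge Kk$. Then $\Delta\ge\theta/(4\sqrt n)$. Also $\sqrt{a_1}-\sqrt{a_0}=\Omega(\Delta\sqrt N)$, since $a_1=O(1/N)$. Summing \eqref{eq:lecam} over $i$, with $\phi(x)=x$ or $\phi(x)=\sqrt x$, gives
\begin{equation}\label{eq:lb}
R_{\ell_2^2}=\Omega(k\theta^2/n),\qquad R_{\TV}=\Omega(k\theta/\sqrt n),\qquad R_{H^2}=\Omega(kN\theta^2/n).
\end{equation}

If $K\le N<Kk$, apply this to $k'=\lfloor N/K\rfloor$. We have $k/(2K)\le k'\le k$. The risks are nondecreasing in $k$ and $\theta$ is decreasing in $k$, so \eqref{eq:lb} holds again.

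If $N<K$, apply \eqref{eq:lecam} with $i=1$ to the two rank-two spectra with $\alpha_1=\frac34$ and $\alpha_1=\frac34+\frac1{20\sqrt n}$. By Pinsker's inequality their random words, and hence their RSK shapes, are $\frac1{10}$-close. This gives \eqref{eq:lb} in the last case.

Since $\chi^2\ge H^2$, it remains to show $R_{\chi^2}=\Omega(k^2/n)$ for $k\ge2$. Put $j=\lceil k/2\rceil$. Every partition of $n$ with at most $j$ rows has positive probability when $\alpha$ is uniform on $j$ letters. On such a partition, an estimator with finite worst-case risk must therefore output $\ha_i=0$ for all $i>j$, almost surely.

Now take $\alpha_2=\dots=\alpha_k=\tau=k/(60n)$ and put the remaining mass on $\alpha_1$. By Schensted's theorem, $\bl$ has more than $j$ rows only if the random word has a strictly decreasing subsequence of length $j$ in the letters $2,\dots,k$. This has probability at most
\[
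\binom nj\binom{k}{j}\tau^j\le\Bigl(\frac{e^2nk\tau}{j^2}\Bigr)^j\le\Bigl(\frac{4e^2}{60}\Bigr)^j<\frac12.
\]
So the expected loss is at least $(k-j)\tau/2\ge k^2/(360n)$.
\end{proof}

\section{Counting eigenvalues}\label{sec:count}

In this section $n>0$ is a real parameter, and samples are drawn from $P_{n\alpha}$. That is, each sample uses $\mathrm{Poisson}(n)$ copies. We prove the following result, with the convention $1/0=\infty$.

\begin{proposition}\label{prop:res}
Let $a,t\ge0$, let $s\ge3$ be an integer, and suppose that $D\ge\min\{d,1/a,\sqrt n\}$ and $1\le L\le D/10$. Put
\[
w(x)=\sqrt{a+x},\qquad \sigma=\sqrt{D/n},\qquad \delta=4s\sigma/L,\qquad M=\min\{d,1/t\}.
\]
From three independent samples of $P_{n\alpha}$ one can compute $\hw_1,\dots,\hw_d\ge0$ such that, for every $\alpha$,
\[
\sum_{i=1}^d\E\Bigl(\bigl|\hw_i-w(\max\{\alpha_i,t\})\bigr|-2\delta\Bigr)_+^2\le C\delta^2\bigl(M2^{-s}+e^{7L}\bigr).
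\]
\end{proposition}

Informally, all but about $M2^{-s}+e^{7L}$ of the eigenvalues are located to within $O(\delta)$ on the $w$ scale.

\subsection{Unbiased estimators of linear statistics}

On $m$ copies, consider $n^{-j}$ times the sum of the cycles $(t_1\,t_2\cdots t_j)$ over all $j$-tuples of distinct copies. This operator is Hermitian and central in the group algebra. It therefore acts on the $\lambda$-subspace as a real scalar $\widehat p_j(\lambda)$, with $|\widehat p_j(\lambda)|\le(m/n)^j$.

For an entire function $f(x)=\sum_{j\ge1}f_jx^j$ of exponential type with real coefficients, define $\widehat f(\lambda)=\sum_jf_j\widehat p_j(\lambda)$. This is a finite sum for each $\lambda$. We write $g[x_1,\dots,x_r]$ for the divided difference of a function $g$.

\begin{lemma}\label{lem:var}
If $\bl\sim P_{n\alpha}$, then $\E\widehat f(\bl)=\sum_if(\alpha_i)$ and
\[
\Var\widehat f(\bl)\le\sum_{r\ge1}\frac{(r-1)!}{n^r}\sum_{i_1\le\dots\le i_r}\alpha_{i_1}\cdots\alpha_{i_r}\,f'[\alpha_{i_1},\dots,\alpha_{i_r}]^2.
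\]
\end{lemma}
\begin{proof}
The expected number of $j$-tuples of distinct copies is $n^j$, and a $j$-cycle has expectation $\tr\rho^j$. This gives the mean.

For $\E[\widehat p_j\widehat p_l]$, group the pairs of tuples by the number $r$ of copies they share. The case $r=0$ gives the product of the means. For $r\ge1$, an overlap pattern is a pair of injections $[r]\to[j]$ and $[r]\to[l]$, taken up to the $r!$ relabelings of $[r]$. Each pattern occurs $n^{j+l-r}$ times in expectation.

Trace out the unshared copies of the first cycle against $\rho$. What remains is an $r$-cycle times $\rho^{g_1}\otimes\dots\otimes\rho^{g_r}$, where the $g$'s are the gaps between consecutive shared copies and sum to $j-r$. Each choice of $r$-cycle and gaps comes from exactly $j$ injections. The sum over injections is therefore $j\,Z_r\,h_{j-r}(\rho_1,\dots,\rho_r)$, where $Z_r$ is the sum of all $r$-cycles in $S_r$ and $\rho_i$ is $\rho$ acting on the $i$th factor. The second cycle is treated in the same way.

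We have $\sum_jjf_j\,h_{j-r}(x_1,\dots,x_r)=f'[x_1,\dots,x_r]$, and symmetric functions of $\rho_1,\dots,\rho_r$ commute with $Z_r$. Hence
\[
\Var\widehat f(\bl)=\sum_{r\ge1}\frac{\tr(Z_r^2\,T_r)}{r!\,n^r},\qquad T_r=\rho^{\otimes r}f'[\rho_1,\dots,\rho_r]^2.
\]
These rearrangements are justified by absolute convergence. Indeed, replacing $f_j$ by $|f_j|$ makes every term nonnegative, and $\sum_j|f_j|(\bm m/n)^j$ has finite second moment for Poisson $\bm m$.

In the eigenbasis of $\rho$, the operator $T_r$ is diagonal and nonnegative. So $\tr(\pi T_r)\ge0$ for every $\pi\in S_r$. Each $\pi$ has coefficient at most $(r-1)!$ in $Z_r^2$. Finally, by the orbit--stabilizer theorem, $\sum_\pi\tr(\pi T_r)$ is $r!$ times the sum of the diagonal entries of $T_r$ indexed by $i_1\le\dots\le i_r$.
\end{proof}

\subsection{Smoothed thresholds}

Fix the parameters of Proposition~\ref{prop:res}, and put
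\[
\beta=\delta/2,\qquad \tau_0=\max\{w(t),\delta\},\qquad w_i=w(\alpha_i),\qquad S(v)=\sinc^{2s}(v/\beta),
\]
where $\sinc z=(\sin z)/z$. Since $|\sinc z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ and $2s/\beta=L/\sigma$,
\begin{equation}\label{eq:S}
|S(v)|\le e^{L|\operatorname{Im}v|/\sigma}\min\{1,\beta/|v|\}^{2s}.
\end{equation}
For $\tau\ge\tau_0$, define
\[
f_\tau(x)=\frac1{c_\tau}\int_0^x\bigl(S(w(x')-\tau)+S(w(x')+\tau)\bigr)\,dx',
\]
where $c_\tau$ is chosen so that $f_\tau(\infty)=1$. The integrand is an even entire function of $w(x')$, so $f_\tau$ is entire and of exponential type. On $[0,\infty)$ it increases from $0$ to $1$. Since $S\ge2/3$ on $[0,\beta/\sqrt s]$,
\begin{equation}\label{eq:c}
c_\tau\ge\int_\tau^\infty2v\,S(v-\tau)\,dv\ge\tau\beta/\sqrt s.
\end{equation}

The function $f_\tau(x)$ approximates the indicator of $w(x)>\tau$. Let $e(\tau,x)$ be the absolute difference between the two.

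\begin{lemma}\label{lem:tail}
If $x\ge0$, $\tau\ge\tau_0$ and $u=|w(x)-\tau|\ge\delta$, then
\[
e(\tau,x)\le C\min\{1,x/t\}\,2^{-s}(\delta/u)^3,
\]
where the minimum is read as $1$ if $t=0$.
\end{lemma}
\begin{proof}
Substitute $v=w(x')$ and use \eqref{eq:S} and \eqref{eq:c}. On either side of the threshold, and using $\tau+y\le2\tau y/\beta$ for $y\ge\beta$, we get
\[
e(\tau,x)\le\frac4{c_\tau}\int_u^\infty(\tau+y)\Bigl(\frac\beta y\Bigr)^{2s}dy\le\frac{8\sqrt s}{2s-2}\Bigl(\frac\beta u\Bigr)^{2s-2}.
\]
As $\beta=\delta/2$ and $s\ge3$, this suffices when $x\ge t/2$.

If $x<t/2$, then $w(x)<\tau$ and $2\tau u\ge\tau^2-w(x)^2\ge t/2$. Thus
\[
e(\tau,x)=f_\tau(x)\le\frac{2x}{c_\tau}\Bigl(\frac\beta u\Bigr)^{2s}\le\frac xt\cdot8\sqrt s\Bigl(\frac\beta u\Bigr)^{2s-1}.\qedhere
\]
\end{proof}

Let $F(\tau)=\sum_if_\tau(\alpha_i)$, and let $\hF(\tau)=\widehat{f_\tau}(\bl)$ be its unbiased estimator.

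\begin{lemma}\label{lem:intvar}
$\displaystyle\int_{\tau_0}^\infty\Var\hF(\tau)\,d\tau\le Cs\,e^{3L}\sigma$.
\end{lemma}
\begin{proof}
We bound the integral of the $r$th term in Lemma~\ref{lem:var}. Put $\eta=\sqrt{2(D+r)/n}\ge\sigma$, and let $\Gamma$ be the line $\R+i\eta$. The map $v\mapsto v^2-a$ takes $\Gamma$ to a parabola enclosing $[0,\infty)$. By \eqref{eq:S}, $f'_\tau$ decays at infinity inside this parabola. Cauchy's formula for divided differences therefore gives
\[
\bigl|f'_\tau[\alpha_{i_1},\dots,\alpha_{i_r}]\bigr|\le\frac1{2\pi}\int_\Gamma\frac{|q_\tau(v)|\,|dv|}{\prod_j|v^2-w_{i_j}^2|},\qquad q_\tau(v)=\frac{2v}{c_\tau}\bigl(S(v-\tau)+S(v+\tau)\bigr).
\]

Since $\tau\ge\beta$, we have $|v|\le2\tau\max\{1,|v\pm\tau|/\beta\}$. So \eqref{eq:S} and \eqref{eq:c} give
\[
|q_\tau(y+i\eta)|\le\frac{4\sqrt s}{\beta}\,e^{L\eta/\sigma}\sum_\pm\min\Bigl\{1,\frac{\beta^2}{(y\pm\tau)^2}\Bigr\}.
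\]
The integral of this bound over $y$, or over $\tau$, is at most $32\sqrt s\,e^{L\eta/\sigma}$. Apply Cauchy--Schwarz on $\Gamma$, integrate over $\tau$, and sum over $i_1\le\dots\le i_r$. The $r$th term then contributes at most
\begin{equation}\label{eq:rth}
Cs\,e^{2L\eta/\sigma}\,(r-1)!\int_\Gamma h_r(\zeta(v))\,|dv|,\qquad\text{where }\zeta_i(v)=\frac{\alpha_i}{n|v^2-w_i^2|^2}.
\end{equation}

The larger of $|v-w_i|^2$ and $|v+w_i|^2$ is at least $w_i^2+\sigma^2$. Hence
\[
\zeta_i(v)\le\frac{\pi_i}{n\bigl(\eta^2+(|\operatorname{Re}v|-w_i)^2\bigr)},\qquad \pi_i=\frac{\alpha_i}{\alpha_i+a+\sigma^2}\le1.
\]
By the hypothesis on $D$, we have $\sum_i\pi_i\le\min\{d,1/a,n/D\}\le D$. This has two consequences. First,
\[
\int_\Gamma h_1(\zeta(v))\,|dv|\le\frac{2\pi D}{n\eta}\le2\pi\sigma.
\]
Second, every power sum of the $\pi_i$ is at most $D$. So the series $\prod_i(1-\pi_ix)^{-1}$ is dominated coefficientwise by $(1-x)^{-D}$, and
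\[
(r-1)!\,h_{r-1}(\zeta(v))\le\Bigl(\frac{D+r}{n\eta^2}\Bigr)^{r-1}=2^{1-r}.
\]

Finally, $h_r\le h_1h_{r-1}$ on nonnegative arguments, and $2L\eta/\sigma=2\sqrt2\,L\sqrt{1+r/D}\le3L+0.15r$. Thus \eqref{eq:rth} is at most $Cs\,e^{3L}\sigma\cdot2^{-r}e^{0.15r}$, which is summable in $r$.
\end{proof}

\subsection{From counts to eigenvalues}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
From one sample, form
\[
\widetilde{\bm w}_i=\tau_0+\Leb\bigl\{\tau\ge\tau_0:\hF(\tau)>i-\tfrac12\bigr\}.
\]
Let $\hw_i$ be the median of three independent copies of $\widetilde{\bm w}_i$. We compare these with $v_i=\max\{w_i,\tau_0\}$, which is within $\delta$ of $w(\max\{\alpha_i,t\})$.

Define the deterministic sets
\begin{align*}
A_i^+&=\{\tau\ge\tau_0:\ \tau\ge w_i+\delta,\ F(\tau)>i-\tfrac34\},\\
A_i^-&=\{\tau\ge\tau_0:\ \tau\le w_i-\delta,\ F(\tau)<i-\tfrac14\},
\end{align*}
and put $B_i=\Leb A_i^++\Leb A_i^-$. Let $\bm X_i$ be the measure of the set of $\tau\ge\tau_0$ for which $i-\frac12$ lies weakly between $F(\tau)$ and $\hF(\tau)$, at distance at least $\frac14$ from $F(\tau)$.

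The error $\widetilde{\bm w}_i-v_i$ equals the measure of $\{\tau>v_i:\hF(\tau)>i-\frac12\}$ minus the measure of $\{\tau_0\le\tau<v_i:\hF(\tau)\le i-\frac12\}$. Splitting these sets according to the definitions above gives
\begin{equation}\label{eq:split}
|\widetilde{\bm w}_i-v_i|\le\delta+B_i+\bm X_i.
\end{equation}

\paragraph{The deterministic error.}
Fix $\tau\ge\tau_0$ and $y\ge\delta$. Let $J$ be the number of indices $j$ with $\tau-w_j<y$, and let $E_y$ be the sum of $e(\tau,\alpha_j)$ over the remaining indices. Then $F(\tau)\le J+E_y$.

An index $i$ with $\tau\in A_i^+$ and $\tau-w_i\ge y$ must satisfy $J+1\le i<J+E_y+\frac34$. There are no such indices unless $E_y>\frac14$, so there are at most $4E_y$ of them. Integrate over $y>0$, using the bound at $y=\delta$ for smaller $y$. This gives
\[
\sum_{i:\,\tau\in A_i^+}(\tau-w_i)\le4\sum_{j:\,\tau-w_j\ge\delta}e(\tau,\alpha_j)\,(\tau-w_j).
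\]

The mirror-image inequality holds for $A_i^-$. For this, let $J$ count the indices with $w_j-\tau\ge y$, and let $E_y$ sum $e(\tau,\alpha_j)$ over those same indices. Then $F(\tau)\ge J-E_y$, and the relevant indices satisfy $J-E_y+\frac14<i\le J$.

Each set $A_i^\pm$ lies on one side of $w_i$, so $(\Leb A_i^\pm)^2\le2\int_{A_i^\pm}|\tau-w_i|\,d\tau$. Summing over $i$ and applying Lemma~\ref{lem:tail}, we obtain
\[
\sum_iB_i^2\le C2^{-s}\sum_j\min\{1,\alpha_j/t\}\int_\delta^\infty u\Bigl(\frac\delta u\Bigr)^3du\le CM2^{-s}\delta^2.
\]

\paragraph{The random error.}
A given $\tau$ contributes to no $\bm X_i$ unless $|\hF(\tau)-F(\tau)|\ge\frac14$. In that case it contributes to at most $|\hF(\tau)-F(\tau)|+1\le20|\hF(\tau)-F(\tau)|^2$ of them. Lemma~\ref{lem:intvar} therefore gives $\sum_i\E\bm X_i\le Cs\,e^{3L}\sigma$.

Inequality \eqref{eq:split} holds for $\hw_i$ with $\bm X_i$ replaced by the median $\bm Y_i$ of its three copies. The square of the median of three nonnegative numbers is at most the sum of their pairwise products. By independence,
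\[
\sum_i\E\bm Y_i^2\le3\Bigl(\sum_i\E\bm X_i\Bigr)^2\le Cs^2e^{6L}\sigma^2\le Ce^{7L}\delta^2.
\]
Combining the two error bounds proves the proposition.
\end{proof}

\section{The upper bounds}\label{sec:upper}

We now finish the proof of Theorem~\ref{thm:main}. If $N$ is bounded or $k\le N^{9/10}$, then $\theta=\Omega(1)$ and Theorem~\ref{thm:OW} suffices. So assume that $N$ is large and $k>N^{9/10}$. Put
\[
L=\frac{\ln N}{20},\qquad s_0=\lceil3\ln(eN/k)\rceil.
\]
Then
\begin{equation}\label{eq:params}
s_0/L=O(\theta),\qquad N2^{-s_0}\le k^2/N,\qquad e^{7L}\le k^2/N\le k,\qquad 1\le L\le\sqrt k/10.
\end{equation}

We use $\lfloor n/2\rfloor$ copies to obtain an empirical Young diagram $\ubl$. Independently, we take three batches of $\mathrm{Poisson}(n/12)$ copies, and apply Proposition~\ref{prop:res} to them with $n/12$ in place of $n$. If the batches require more than $n/2$ copies in total, we output zero. This adds $e^{-\Omega(n)}$ to each risk, which is negligible because $k\theta^2=\Omega(1)$.

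\subsection{Hellinger-squared distance}

Here $n\ge d^2$, so $N=d$. Apply Proposition~\ref{prop:res} with $a=t=0$, $D=d$ and $s=s_0$. By \eqref{eq:params}, $\delta^2=O(d\theta^2/n)$ and
\begin{equation}\label{eq:hell}
\sum_i\E\bigl(|\hw_i-\sqrt{\alpha_i}|-2\delta\bigr)_+^2\le C\delta^2k^2/d.
\end{equation}
The estimator $\ha_i=\hw_i^2$ therefore has $\E H^2=O(k\delta^2)=O(kd\theta^2/n)$.

\subsection{Chi-squared divergence}

With the same $\hw$, put $\bm y_i=(\hw_i-3\delta)_+^2$ and output $\ha_i=\min\{\bm y_i,\ubl_i\}$. If $\alpha_i=0$ then $\ubl_i=0$, and index $i$ incurs no loss. Otherwise,
\[
\frac{(\ha_i-\alpha_i)^2}{\alpha_i}\le9\bigl(\sqrt{\bm y_i}-\sqrt{\alpha_i}\bigr)^2+\frac{(\alpha_i-\ubl_i)_+^2}{\alpha_i}+\mathbf 1[\bm y_i>4\alpha_i]\,\frac{(\ubl_i-\alpha_i)^2}{\alpha_i}.
\]
Indeed, when $\bm y_i\le4\alpha_i$ the first term bounds $(\bm y_i-\alpha_i)^2/\alpha_i$, and replacing $\bm y_i$ by a smaller $\ubl_i$ increases the loss only if $\ubl_i<\alpha_i$. When $\bm y_i>4\alpha_i$, the output is at least as close to $\alpha_i$ as $\ubl_i$ is.

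Sum over $i\le k$ and take expectations. The first term contributes $O(k\delta^2)$ by \eqref{eq:hell}. The second contributes $O(k^2/n)$ by Lemma~\ref{lem:under}.

For the third, $\bm y_i>4\alpha_i$ implies $\hw_i-\sqrt{\alpha_i}\ge3\delta$. So \eqref{eq:hell} gives $\sum_i\Pr[\bm y_i>4\alpha_i]=O(k^2/d)$. The diagram $\ubl$ is independent of $\bm y$, and $\E(\ubl_i-\alpha_i)^2/\alpha_i=O(d/n)$ by Theorem~\ref{thm:OW}. The third term thus contributes $O(k^2/n)$, and $R_{\chi^2}=O((kd\theta^2+k^2)/n)$.

\subsection{$\ell_2^2$ and total variation distance}

Now $d$ is arbitrary. For $i\le\sqrt k$, output $\ubl_i$. By Theorem~\ref{thm:OW}, these indices contribute $O(\sqrt k/n)=O(k\theta^2/n)$ to the $\ell_2^2$ risk.

For $i>\sqrt k$ we have $\alpha_i\le k^{-1/2}$. We cut this range into layers. Put $t_{-1}=k^{-1/2}$, and for $j\ge0$ put
\[
t_j=4^{-j}/N,\qquad \phi_j(x)=\min\{\max\{x,t_j\},t_{j-1}\}-t_j.
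\]
Then $\alpha_i=\sum_{j\ge0}\phi_j(\alpha_i)$.

For layer $j$, apply Proposition~\ref{prop:res} to the same three samples, with $t=t_j$, $s=s_0+2j$, and
\[
(a_j,D_j)=\begin{cases}(k^{-1/2},\ \sqrt k)&\text{if }j=0,\\ (0,\ N)&\text{if }j\ge1.\end{cases}
\]
Call the result $\hw^{(j)}$. The hypotheses hold by \eqref{eq:params}, and $M2^{-s}\le4^jN\,2^{-s_0-2j}\le k$. Hence
\[
\sum_{i\le k}\E\Bigl(\hw_i^{(j)}-\sqrt{a_j+\max\{\alpha_i,t_j\}}\Bigr)^2=O\Bigl(\frac{(1+j)^2k\theta^2D_j}{n}\Bigr).
\]

The map $v\mapsto\phi_j(v^2-a_j)$ sends $\sqrt{a_j+\max\{\alpha_i,t_j\}}$ to $\phi_j(\alpha_i)$. Its Lipschitz constant is at most $2\sqrt{a_j+t_{j-1}}=O(2^{-j}/\sqrt{D_j})$. We output
\[
\ha_i=\sum_{j\ge0}\phi_j\bigl((\hw_i^{(j)})^2-a_j\bigr).
\]
Minkowski's inequality gives
\[
\Bigl(\E\sum_{\sqrt k<i\le k}(\ha_i-\alpha_i)^2\Bigr)^{1/2}\le C\theta\sqrt{\frac kn}\,\sum_{j\ge0}(1+j)2^{-j}=O\Bigl(\theta\sqrt{\frac kn}\Bigr).
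\]
Thus $R_{\ell_2^2}=O(k\theta^2/n)$, and $R_{\TV}=O(k\theta/\sqrt n)$ follows by Cauchy--Schwarz. This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
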